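# Optimal Mean Estimation from Partial Messages without Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging high-dimensional vectors from partial messages is a basic step of federated learning. When the vectors are similar, a receiver gains much by normalizing each direction by how often it was reported. Rand-Proj-Spatial combines this rule with independent random projections, and its optimality has remained open. This paper settles the question for $n$ nodes that each send $k$ linear measurements of a vector in $\mathbb R^d$ and share no randomness. Over all independent sketches and all unbiased decoders, we determine the minimax error up to a factor $1+O(k/d)$ for every fixed correlation in $(0,1)$, uniformly in $n$. Random projections attain it. In contrast, they are strictly suboptimal whenever $n\ge2$ is fixed and $k/d$ tends to a constant in $(0,1)$. For $k=d/2$ we find the exact high-dimensional optimum for every $n$. It is attained by sketches built from anticommuting reflections, which can improve on random projections by an unbounded factor.

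## I. Introduction

Federated learning repeatedly averages vectors that are too long to transmit in full. The usual remedy is to let every node send a few random coordinates or linear measurements. Rescaling these by the inverse sampling rate gives an unbiased average [7], but its error is proportional to the squared norms of the vectors, even when all nodes agree.

The partial message exchange (PME) mechanism of Sha et al. [1] takes another route. The senders choose coordinates independently, and the receiver divides each coordinate by the number of senders that actually reported it. Given a positive count, the result is a sample mean without replacement. Its error thus depends only on the disagreement among the nodes and on the count. No coordination is needed, which matters when a node broadcasts to a changing set of neighbors.

Counts can be defined for arbitrary linear sketches, where they become a matrix. Jiang, Sharma, and Joshi [3] used this matrix with independent random projections. They asked whether the resulting estimator, Rand-Proj-Spatial, is optimal among non-adaptive estimators when the correlation between nodes is known. Nodes that share randomness can beat it by splitting the coordinates among themselves [4]. The substance of the question is therefore the setting of [1]–[3], in which sketches are drawn independently. We answer it by bounding the effective count that any such scheme can achieve.

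### A. Related Work

*1) Count normalization:* Before [1], Jhunjhunwala et al. [2] rescaled each coordinate by a function of its count and found the best such function. Jiang et al. [3] extended this decoder to projections. They analyzed uncorrelated and identical vectors, and studied intermediate correlations by simulation. The decoder used below is theirs. None of [1]–[3] proves a lower bound over all sketches.

*2) Shared randomness:* Permutation compressors (PermK) [4], correlated quantizers [5], and collaborative compressors [6] also exploit similarity. PermK, correlated quantization, and the main schemes of [6] rely on a permutation common to all nodes. The latter two works count bits and use nonlinear encoders, so their guarantees concern a different model.

*3) Random designs:* Mourtada [8] bounded the least-squares risk of every i.i.d. design by applying Jensen's inequality to leave-one-out leverage scores; see also [9]. We borrow that step. By itself it does not handle anisotropic sketches that differ across nodes. Related extremal questions for randomly erased frames are surveyed in [10]. Constructing isoclinic subspaces from anticommuting matrices is classical [11]. To our knowledge, their optimality as independent sketches is new.

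**Table I.** Guarantees for unbiased estimation at correlation $\rho$.

| Scheme | Sketches | Error analyzed for | Shown optimal among |
|---|---|---|---|
| Rand-$k$-Spatial [2] | coordinates | all $\rho$ | count-based rescalings |
| Rand-Proj-Spatial [3] | random projections | $\rho\in\{0,1\}$ | open |
| Theorem 2 | random projections | $0<\rho<1$ | all independent sketches, $k/d\to0$ |
| Theorem 3 | anticommuting | $0<\rho<1$ | all independent sketches, $k=d/2\to\infty$ |

### B. Contributions

*a) A sharp lower bound:* We determine the minimax error up to a factor $1+O(k/d)$. The nodes may use different and arbitrary sketch distributions, and the decoder may be nonlinear. The main new step is a Gaussian prior, found as a fixed point, in which each node is noisy exactly where the other nodes are uninformative.

*b) The price of independence:* When $nk=d$ and $k/d\to0$, the best error is of order $\sqrt{1-\rho}$ for $\rho$ near $1$. Shared randomness achieves order $1-\rho$.

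*c) An exactly optimal sketch:* For $k=d/2$ we prove a lower bound in every even dimension and attain it as $d=2^t\to\infty$. Encoding takes $O(d\log d)$ operations.

*d) A dichotomy:* For fixed $n\ge2$ and $k/d\to p\in[0,1)$, Rand-Proj-Spatial is asymptotically minimax if and only if $p=0$.

### C. Organization

Section II states the problem. Section III describes the estimator and computes its error. Section IV gives the optimality results, Section V evaluates them numerically, and Section VI concludes. All proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation

Write $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices, and $\preceq$ is the semidefinite order. For a $d\times d$ matrix, let $\tau(M)=\operatorname{tr}(M)/d$. Throughout, $n\ge2$, $1\le k<d$, $0<\rho<1$, and
$$p:=k/d,\qquad a:=(1-\rho)/\rho .$$

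### B. Mean Estimation without Shared Randomness

Node $i\in[n]$ holds $x_i\in\mathbb R^d$, and the target is $\bar x=\frac1n\sum_ix_i$.

A *scheme* consists of independent random matrices $G_1,\dots,G_n\in\mathbb R^{k\times d}$, drawn independently of the data, and a decoder. The decoder is a measurable function $\hat x$ of $(G_i,G_ix_i)_{i\in[n]}$ with $\mathbb E\hat x=\bar x$ for every fixed input. We take each $G_i$ to have rank $k$, since extra measurements can be ignored. Any further randomness can be averaged out of the decoder without increasing its error. Let $P_i$ be the orthogonal projection onto the row space of $G_i$.

As in [2], [3], the correlation is known. A deterministic or random input is *admissible* if
$$\frac1n\sum_i\mathbb E\|x_i\|^2=1,\qquad \frac1{n(n-1)}\sum_{i\ne j}\mathbb E\langle x_i,x_j\rangle=\rho. \tag{1}$$
The *error* of a scheme is the supremum of $\mathbb E\|\hat x-\bar x\|^2$ over admissible inputs. For a linear decoder, this supremum is attained at a deterministic input. Indeed, it is the value of a semidefinite program with two equality constraints, which has a rank-one solution [12].

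Under (1), the disagreement $\frac1{n-1}\sum_i\mathbb E\|x_i-\bar x\|^2$ equals $1-\rho$. Averaging $\nu$ complete vectors sampled without replacement therefore has error
$$(1-\rho)\Big(\frac1\nu-\frac1n\Big). \tag{2}$$
This is the variance formula behind PME [1]. We define the *effective count* of an arbitrary scheme as the number $\nu\in[0,n]$ for which its error equals (2). Let $\nu^*$ be the supremum of the effective count over all schemes. The minimax error is then (2) at $\nu=\nu^*$.

## III. Estimation via Matrix Counts

### A. Algorithm Design

In PME, the counts form the diagonal of $S=\sum_iP_i$. Algorithm 1 lets each node choose its own basis before selecting coordinates, and then normalizes by the same matrix $S$.

> **Algorithm 1: Partial message exchange in private bases**
>
> 1. Node $i$ draws an orthogonal matrix $O_i$ and a set $T_i\subseteq[d]$ of size $k$. The rows of $O_i$ indexed by $T_i$ form $G_i$.
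> 2. Node $i$ sends $G_ix_i$ and its seed.
> 3. The receiver forms $S=\sum_iG_i^\top G_i$ and returns
> $$\hat x=\frac1h(aI+S)^{-1}\sum_iG_i^\top G_ix_i,\qquad h:=\mathbb E\,\tau\big(S(aI+S)^{-1}\big).$$

We consider three encoders.

- *Coordinates.* Take $O_i=I$ and $T_i$ uniform. This gives Rand-$k$-Spatial [2].
- *Random projections (RP).* Take $T_i$ uniform and, independently, $O_i$ Haar distributed. For $d=2^t$ one may instead take $O_i=HD_i/\sqrt d$, where $H$ is the Sylvester–Hadamard matrix and $D_i$ is diagonal with independent uniform signs. The latter gives Rand-Proj-Spatial [3]. Our statements cover both.
- *Anticommuting reflections (AC).* Let $d=2^t$ and $k=d/2$. With $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, set
$$\Gamma_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I_2^{\otimes(t-j)}\quad(j\in[t]),\qquad\Gamma_{t+1}=\sigma_z^{\otimes t}.$$
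The symmetric traceless matrices $\Gamma(u)=\sum_ju_j\Gamma_j$ satisfy
$$\Gamma(u)\Gamma(v)+\Gamma(v)\Gamma(u)=2\langle u,v\rangle I. \tag{3}$$
Node $i$ draws a uniform unit vector $u_i\in\mathbb R^{t+1}$ and uses $P_i=(I+\Gamma(u_i))/2$.

### B. Effective Count

Call the law of $P_i$ *symmetric* if it is invariant under conjugation by a group of orthogonal matrices whose commutant consists of the multiples of $I$.

**Theorem 1.** *The three encoders above have symmetric laws. If $P_1,\dots,P_n$ are i.i.d. with a symmetric law, then Algorithm 1 is unbiased, has the same mean squared error on all admissible inputs, and has effective count*
$$\nu=\frac1{\mathbb E\,\tau\big((aI+S)^{-1}\big)}-a. \tag{4}$$

The proof is in Section I of the Supplemental Material. By (4), the effective count is a shifted harmonic mean of the eigenvalues of $S$, so rarely covered directions do the most harm.

For example, take $n=2$ and $k=d/2\to\infty$. Coordinates give the eigenvalues $0,1,2$ with frequencies $\frac14,\frac12,\frac14$. RP spreads the spectrum over $[0,2]$. AC concentrates it at $1\pm1/\sqrt2$, away from zero.

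### C. Cost of the Anticommuting Encoder

Let $v_i$ be the unit vector along $u_i+e_{t+1}$. By (3), $\Gamma(v_i)\Gamma_{t+1}\Gamma(v_i)=\Gamma(u_i)$. Hence AC is realized by $O_i=\Gamma(v_i)$, with $T_i$ the set of positions where the diagonal of $\Gamma_{t+1}$ equals $1$. Each $\Gamma_j$ is a signed permutation, so encoding costs $O(d\log d)$. The matrix $(aI+S)^{-1}$ is a linear combination of $I$ and $\Gamma(\sum_iu_i)$, so decoding costs $O(nd\log d)$.

## IV. Theoretical Analysis

### A. Setup

Let $\nu_{\rm RP}$ and $\nu_{\rm AC}$ be the effective counts of Algorithm 1 with the RP and AC encoders. Let $\nu_0$ be the positive solution of the Marchenko–Pastur equation
$$\nu_0+\frac{\nu_0}{a+\nu_0}=np, \tag{5}$$
namely $\nu_0=\frac12\big(np-1-a+\sqrt{(np-1-a)^2+4anp}\,\big)$.

### B. Short Messages

**Theorem 2.** *The following statements hold.*

*1) If $p<a$, then* $\ \nu^*\le\dfrac{1+p}{1-p/a}\,\nu_0$.

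*2) For every $p$,* $\ \nu_{\rm RP}\ge\dfrac{\nu_0}{1+3p/a+p/a^2}$.

*Consequently, as $p\to0$, both the minimax error and the error of RP equal*
$$\big(1+O(p)\big)(1-\rho)\Big(\frac1{\nu_0}-\frac1n\Big),$$
*where the implied constant depends only on $\rho$.*

The proof is in Section II-C of the Supplemental Material.

**Remark 1.** When $nk=d$, PermK [4] covers every coordinate once and has error $(1-\rho)(1-1/n)$. In this case (5) gives $\nu_0\le\sqrt a$. Every scheme without shared randomness thus has error at least $(1-o(1))\sqrt{\rho(1-\rho)}$ as $p\to0$. When $np>1$, we have $\nu_0\to np-1$ as $\rho\to1$. For nearly identical vectors, independence therefore costs exactly one vector's worth of measurements.

### C. Half-Length Messages

**Theorem 3.** *Let $k=d/2$ and $\nu_1:=\dfrac{n(n+2a-1)}{2(n+2a)}$.*

*1) For every even $d$, $\ \nu^*\le\nu_1$.*

*2) If $d=2^t$, then* $\ \nu_{\rm AC}\ge\nu_1-\dfrac1{2a(t+1)}$.

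*Consequently, as $d=2^t\to\infty$, the minimax error converges to*
$$\frac{1-\rho}{n}\cdot\frac{n+2a+1}{n+2a-1}.$$

The proof is in Section II-D of the Supplemental Material.

### D. Messages of Proportional Length

**Theorem 4.** *Fix $n\ge2$ and $\rho$. Let $d=2^t\to\infty$, and let $k/d$ converge to a limit $p\in(0,1)$.*

*1) $\nu_{\rm RP}$ converges to the positive root $\nu_2$ of*
$$(1-1/n)\nu^2+(1+a-np)\nu-anp=0. \tag{6}$$

*2) $\liminf\nu^*>\nu_2$.*

The proof is in Section II-E of the Supplemental Material. Theorems 2 and 4 together give the dichotomy stated in the introduction.

**Remark 2.** For $n=2$ and $p=1/2$, the limiting errors of RP and AC are
$$\frac{\sqrt{1-\rho^2}}2\qquad\text{and}\qquad\frac{(1-\rho)(2+\rho)}{2(2-\rho)} .$$
Their ratio diverges as $\rho\to1$.

## V. Numerical Comparison

Table II evaluates the limiting formulas above. No simulation is involved. The bold entries are the minimax errors without shared randomness.

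**Table II.** Errors as $d\to\infty$.

| Regime | $\rho$ | Coordinates | RP | AC | PermK (shared) |
|---|---|---|---|---|---|
| $k=1,\ n=d$ | 0.9 | 0.644 | **0.354** | – | 0.100 |
| | 0.99 | 0.588 | **0.105** | – | 0.010 |
| $k=1,\ n=2d$ | 0.9 | 0.206 | **0.092** | – | 0.050 |
| | 0.99 | 0.162 | **0.010** | – | 0.005 |
| $k=d/2,\ n=2$ | 0.9 | 0.360 | 0.218 | **0.132** | 0.050 |
| | 0.99 | 0.336 | 0.071 | **0.015** | 0.005 |

The choice of basis matters most near consensus. Coordinate sampling keeps an error floor because some coordinates are never reported.

## VI. Conclusion

Without shared randomness, count normalization in private bases is asymptotically minimax for both short and half-length messages. Random projections are an optimal choice for short messages and are suboptimal at every fixed ratio $k/d\in(0,1)$. The exact minimax constant at fixed ratios other than $1/2$ is not determined here. Our results concern non-adaptive linear sketches and known correlation.

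---

# Supplemental Material

## I. Proof of Theorem 1

*Symmetry.* For coordinates, use the signed permutations. For Haar projections, use the orthogonal group.

For the other two encoders, use the group $\mathcal G$ of signed Kronecker products of $I_2,\sigma_x,\sigma_z,\sigma_x\sigma_z$. It spans $\mathbb R^{d\times d}$, so its commutant is scalar. Each element commutes or anticommutes with each $\Gamma_j$. Conjugation thus only flips signs of coordinates of $u_i$, which preserves the AC law.

A Hadamard projection is $DHEHD/d$, with $E$ a diagonal mask. The group $\mathcal G$ is generated by its diagonal sign matrices, which are absorbed into $D$, and by Kronecker products $\Pi$ of $I_2$ and $\sigma_x$. For the latter, $\Pi D\Pi^\top$ has the law of $D$, and $\Pi H=H\Delta$ for a diagonal sign matrix $\Delta$ with $\Delta E\Delta=E$. This law is therefore preserved too.

*Error.* Put $R=(aI+S)^{-1}$ and $g=\mathbb E\tau(R)$, so that $h=1-ag$. By symmetry, $\mathbb E[RP_i]$ and $\mathbb E[P_iR^2P_j]$ are multiples of $I$. Exchangeability gives $\mathbb E[RP_i]=(h/n)I$, which proves unbiasedness. It also shows that $\mathbb E[P_iR^2P_j]$ depends only on whether $i=j$. Hence, by (1),
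$$\mathbb E\|\hat x\|^2=h^{-2}\,\mathbb E\tau\big(R^2((1-\rho)S+\rho S^2)\big)=\rho h^{-2}\,\mathbb E\tau(RS)=\rho/h .$$
Subtracting $\mathbb E\|\bar x\|^2=\rho+(1-\rho)/n$ leaves $(1-\rho)(g/h-1/n)$. Thus $\nu=h/g=1/g-a$. ∎

## II. Proofs of Theorems in Section IV

### A. Some Facts

Let $R_0\succ0$, $F\in\mathbb R^{k\times d}$, $R=(R_0^{-1}+F^\top F)^{-1}$, and $B=FR_0F^\top$. The Woodbury identity gives
$$FRF^\top=B(I+B)^{-1}, \tag{7}$$
$$R_0-R=R_0F^\top(I+B)^{-1}FR_0=RF^\top(I+B)FR. \tag{8}$$

We use the Efron–Stein inequality [13] in the following form. If $Z$ is a function of independent variables and $Z_j$ is a function of all but the $j$th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.

Three facts from free probability [14]–[16] are needed for Theorem 4 only.

**(F1)** Let $A_d,B_d$ be independent, uniformly bounded symmetric matrices, with $B_d$ orthogonally invariant in law. If their spectral distributions converge in probability to $\alpha,\beta$, then that of $A_d+B_d$ converges in probability to $\alpha\boxplus\beta$. Define $\mathcal R_\alpha$ near $0$ by requiring $\mathcal R_\alpha(z)+1/z$ to invert $y\mapsto\int(y-x)^{-1}d\alpha(x)$. Then $\mathcal R_{\alpha\boxplus\beta}=\mathcal R_\alpha+\mathcal R_\beta$. For the Bernoulli$(p)$ law, $z\mathcal R^2+(1-z)\mathcal R=p$.

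**(F2)** Take two independent uniform $\ell$-dimensional subspaces of $\mathbb R^N$, with $\ell/N\to s\in(0,1]$. The empirical law of the squared cosines of their principal angles converges in probability to a law $\lambda_s$ on $[0,1]$. The function $\psi_s(y)=\int\frac{yx}{1-yx}d\lambda_s(x)$ satisfies
$$sy(1+\psi_s)^2=\psi_s(1+s\psi_s),\qquad 0\le y<1. \tag{9}$$
This is the product rule for the $S$-transform $(1+z)/(s+z)$ of a projection.

**(F3)** Let $W$ be a uniform signed permutation independent of the $D_i$. For deterministic projections $E_i$ with $\tau(E_i)\to p$, the matrices $D_iHWE_iW^\top HD_i/d$ are asymptotically free in expected moments [16, Prop. 2.6 and Cor. 3.2].

### B. Key Lemmas

Call a tuple $(\Lambda_0,\dots,\Lambda_n)$ of positive definite matrices a *prior* if $\operatorname{tr}\Lambda_0=\rho$ and $\frac1n\sum_{i\in[n]}\operatorname{tr}\Lambda_i=1-\rho$. Given a scheme and a prior, put $F_i=(G_i\Lambda_iG_i^\top)^{-1/2}G_i$, so that $F_i\Lambda_iF_i^\top=I_k$. Define
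$$R=\Big(\Lambda_0^{-1}+\sum_jF_j^\top F_j\Big)^{-1},\qquad R_i=\Big(\Lambda_0^{-1}+\sum_{j\ne i}F_j^\top F_j\Big)^{-1},$$
and let $e=\mathbb E\operatorname{tr}R$ and $e'=\frac1n\sum_i\mathbb E\operatorname{tr}R_i$. The sum $\sum_jF_j^\top F_j$ is the count matrix, weighted by the precision of each node. Since $R\preceq R_i\preceq\Lambda_0$, we have $0<e\le e'\le\rho$.

**Lemma 1.** *If the scheme has effective count $\nu>0$, then $e\le\rho a/(a+\nu)$ for every prior.*

*Proof.* Let $x_i=\mu+\xi_i$, with $\mu\sim N(0,\Lambda_0)$ and $\xi_i\sim N(0,\Lambda_i)$ all independent. This input is admissible, and $R$ is the posterior covariance of $\mu$ given the sketches and messages. Unbiasedness gives $\mathbb E\langle\hat x-\mu,\mu\rangle=0$ and
$$\mathbb E\|\hat x-\mu\|^2=\mathbb E\|\hat x-\bar x\|^2+\frac{1-\rho}n\le\frac{\rho a}\nu .$$
The posterior mean minimizes squared error. With $\theta=\nu/(a+\nu)$, it follows that
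$$e\le\mathbb E\|\theta\hat x-\mu\|^2\le\theta^2\frac{\rho a}\nu+(1-\theta)^2\rho=\frac{\rho a}{a+\nu}.\qquad∎$$

**Lemma 2.** *For every scheme and every $\eta>0$, some prior satisfies*
$$\mathbb ER+\eta I=c_0\Lambda_0,\qquad\mathbb ER_i+\eta I=c_1\Lambda_i\quad(i\in[n]), \tag{10}$$
*where $c_0=(e+\eta d)/\rho$ and $c_1=(e'+\eta d)/(1-\rho)$.*

*Proof.* Map a prior to the tuple with entries $(\mathbb ER+\eta I)/c_0$ and $(\mathbb ER_i+\eta I)/c_1$. The image is again a prior. As $e,e'\le\rho$, each of its entries is at least $\delta I$, where $\delta=\eta\min\{\rho,1-\rho\}/(\rho+\eta d)$.

The priors with this lower bound form a nonempty compact convex set. For fixed sketches, $R$ and $R_i$ are continuous in the prior and bounded by $\rho I$. The map is thus continuous by dominated convergence, and Brouwer's theorem gives a fixed point. ∎

**Lemma 3.** *For an RP projection $P$ and a fixed symmetric matrix $M$,*
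$$\tfrac1k\,\mathbb E\operatorname{tr}(PMPM)\le\tau(M)^2+3p\,\tau(M^2).$$

*Proof.* Let $M_0=M-\tau(M)I$. Since $\mathbb EP=pI$, the left side equals $\tau(M)^2+\frac1k\mathbb E\operatorname{tr}(PM_0PM_0)$.

Put $N=OM_0O^\top$. Each row of $O$ is either uniform on the sphere or has independent entries $\pm d^{-1/2}$. As $M_0$ is traceless, both cases give $\mathbb EN_{jj}^2\le2\|M_0\|^2/d^2$. Averaging over the uniform set $T$,
$$\mathbb E\operatorname{tr}(PM_0PM_0)=\frac kd\sum_j\mathbb EN_{jj}^2+\frac{k(k-1)}{d(d-1)}\sum_{j\ne l}\mathbb EN_{jl}^2\le\frac{2k+k^2}{d^2}\|M_0\|^2 .$$
The last expression is at most $3kp\,\tau(M^2)$. ∎

For a compactly supported law $\alpha$ on $[0,\infty)$ and $b>0$, write
$$\nu_\alpha(b)=\Big(\int\frac{d\alpha(x)}{b+x}\Big)^{-1}-b .$$

**Lemma 4.** *Let $\alpha,\tilde\alpha,\beta$ be such laws. If $\nu_{\tilde\alpha}>\nu_\alpha>0$ on $(0,\infty)$, then $\nu_{\tilde\alpha\boxplus\beta}>\nu_{\alpha\boxplus\beta}$ on $(0,\infty)$.*

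*Proof.* We use the subordination equations on the negative real axis. By Cauchy–Schwarz,
$$\nu_\alpha(b)=\min\Big\{\int(b+x)f^2\,d\alpha-b\ :\ \int f\,d\alpha=1\Big\}.$$
Since $\int f^2d\alpha\ge1$, this function is concave and nondecreasing. It is also nonnegative, bounded, and analytic.

Hence $\Phi(x)=\nu_\alpha(b+\nu_\beta(b+x))$ is concave and bounded on $[0,\infty)$, with $\Phi(0)>0$. It has a unique fixed point $x$, and $\Phi'(x)<1$. By the implicit function theorem, $x$ and $y:=\nu_\beta(b+x)$ are analytic in $b$.

Let $z=-1/(b+x+y)$. For large $b$, the equations $x=\nu_\alpha(b+y)$ and $y=\nu_\beta(b+x)$ say that $\mathcal R_\alpha(z)=x$ and $\mathcal R_\beta(z)=y$. By (F1), $\mathcal R_{\alpha\boxplus\beta}(z)+1/z=-b$, which means $\nu_{\alpha\boxplus\beta}(b)=x+y$. Analyticity extends this identity to all $b>0$.

Replacing $\alpha$ by $\tilde\alpha$ strictly increases $\Phi$. It therefore strictly increases $x$ and does not decrease $y$. ∎

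### C. Proof of Theorem 2

Write $\varphi(x)=x+x/(a+x)$. This function is increasing and $\varphi(\nu_0)=np$.

**1)** Fix a scheme with effective count $\nu>0$, and take the prior of Lemma 2. Let $B_i=F_iR_iF_i^\top$. Since $F_i$ and $R_i$ are independent, (10) gives
$$\mathbb E\operatorname{tr}B_i=\mathbb E\operatorname{tr}\big(F_i(\mathbb ER_i)F_i^\top\big)\le c_1k .$$
Taking the trace of $RR^{-1}=I$ and using (7),
$$d=\operatorname{tr}(R\Lambda_0^{-1})+\sum_i\operatorname{tr}\big(B_i(I+B_i)^{-1}\big).$$
By (10), the first term has mean at most $c_0d$. The function $b/(1+b)$ is concave and increasing, so Jensen's inequality yields
$$1-c_0\le np\,\frac{c_1}{1+c_1}. \tag{11}$$

We next show that $r:=ac_1/c_0=(e'+\eta d)/(e+\eta d)$ is close to $1$. From $R\preceq R_i$ and (10), we get $c_0\Lambda_0\preceq c_1\Lambda_i$. Therefore
$$B_i\preceq F_i\Lambda_0F_i^\top\preceq(r/a)I .$$
By (8),
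$$\sum_i(R_i-R)\preceq\Big(1+\frac ra\Big)R\Big(\sum_iF_i^\top F_i\Big)R=\Big(1+\frac ra\Big)\big(R-R\Lambda_0^{-1}R\big).$$
Cauchy–Schwarz gives $\operatorname{tr}(R\Lambda_0^{-1}R)\ge(\operatorname{tr}R)^2/\rho$. Taking traces and expectations, we obtain
$$n(e'-e)\le(1+r/a)\,e\,(1-e/\rho).$$
By (11), $1-e/\rho\le np_\eta$, where $p_\eta:=p+\eta d/(n\rho)$. Hence
$$r-1\le\frac{e'-e}e\le(1+r/a)\,p_\eta .$$
For small $\eta$ we have $p_\eta<a$, and so $r\le(1+p_\eta)/(1-p_\eta/a)$.

Lemma 1 gives $c_0\le a/(a+\nu)+\eta d/\rho$, and by definition $c_1=rc_0/a$. Insert these bounds into (11) and let $\eta\to0$. With $r_0=(1+p)/(1-p/a)$, the result is
$$\frac\nu{a+\nu}\le\frac{np\,r_0}{a+\nu+r_0},\qquad\text{that is,}\qquad\frac\nu{r_0}+\frac\nu{a+\nu}\le np .$$
As $r_0\ge1$, this implies $\varphi(\nu/r_0)\le np$. Thus $\nu\le r_0\nu_0$.

**2)** Let $M=(aI+\sum_{j<n}P_j)^{-1}$ and $g'=\mathbb E\tau(M)$. Then $g'\ge g:=\mathbb E\tau((aI+S)^{-1})$. Let $b$ be a uniformly chosen eigenvalue of $G_nMG_n^\top$, so that $\mathbb Eb=g'$. By exchangeability, (7), and Cauchy–Schwarz,
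$$h=np\,\mathbb E\frac b{1+b}\ge np\,\frac{g'^2}{g'+\mathbb Eb^2}. \tag{12}$$
Lemma 3 and $M\preceq I/a$ give
$$\mathbb Eb^2\le g'^2+\operatorname{Var}\tau(M)+3pg'/a .$$

Let $\delta_j\ge0$ be the increase of $\tau(M)$ when $P_j$ is deleted. Apply (8) with $F=G_j$, noting that $R_0\preceq I/a$ and $B\preceq I/a$. Its two forms give
$$\delta_j\le\frac{\operatorname{tr}(B(I+B)^{-1})}{ad}\le\frac p{a(1+a)},\qquad\sum_{j<n}\delta_j\le\Big(1+\frac1a\Big)\sum_{j<n}\tau(MP_jM)\le\frac{1+a}a\,\tau(M).$$
The Efron–Stein inequality then yields $\operatorname{Var}\tau(M)\le pg'/a^2$.

With $\varepsilon=3p/a+p/a^2$, inequality (12) becomes
$$h\ge\frac{np\,g'}{1+\varepsilon+g'}\ge\frac{np\,g}{1+\varepsilon+g}.$$
By Theorem 1, $\nu=\nu_{\rm RP}$ satisfies $\nu=h/g$ and $h=\nu/(a+\nu)$. Hence $(1+\varepsilon)\nu+\nu/(a+\nu)\ge np$. It follows that $\varphi((1+\varepsilon)\nu)\ge np$, which proves 2).

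The final assertion follows from 1), 2), and $\nu_{\rm RP}\le\nu^*$, because (5) implies $1/n\le p/\nu_0$. ∎

### D. Proof of Theorem 3

**1)** Fix a scheme with finite error. Use the Gaussian input of Lemma 1 with $\Lambda_0=\rho I/d$ and $\Lambda_i=(1-\rho)I/d$.

*Reduction to a linear decoder.* Conditionally on the sketches, project $\hat x$ in $L^2$ onto the linear functions of the messages. The projection has the form $\sum_iA_i^\top x_i$, with $A_i=P_iA_i$ depending on the sketches only. Each $x_j$ is a linear function of the messages plus a centered Gaussian vector independent of them. The residual is therefore uncorrelated with every $x_j$.

This has two consequences. First, the projection has no larger error than $\hat x$. Second, the identities $\mathbb E[\hat xx_j^\top]=\mathbb E[\bar xx_j^\top]$ and the invertibility of the input covariance force $\mathbb EA_i=I/n$. With $Z_i=nA_i-I$, we obtain
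$$\mathbb E\|\hat x-\bar x\|^2\ge\frac{1-\rho}{n^2d}\,J,\qquad J:=\sum_i\mathbb E\|Z_i\|^2+\frac1a\,\mathbb E\Big\|\sum_iZ_i\Big\|^2,$$
where $\mathbb EZ_i=0$ and $(I-P_i)Z_i=-(I-P_i)$.

*Each node separately.* Let $\bar Z_i=\mathbb E[Z_i\mid G_i]$ and $N_i=Z_i-\bar Z_i$. Then $N_i=P_iN_i$. The reflection $X_i=2P_i-I$ satisfies $X_i^2=I$ and
$$\mathbb E\langle X_i,\bar Z_i\rangle=\mathbb E\operatorname{tr}\bar Z_i+2(d-k)=d .$$
Cauchy–Schwarz gives $\mathbb E\|\bar Z_i\|^2\ge d$, and hence
$$\mathbb E\|Z_i\|^2\ge d+\mathbb E\|N_i\|^2. \tag{13}$$

*Interaction between nodes.* Put $w=a+(n-1)/2$, $Y_i=(X_i-\mathbb EX_i)/w$, and $Y=\sum_iY_i$. The $Y_i$ are independent, centered, and symmetric, with $\mathbb EY_i^2\preceq I/w^2$. Therefore
$$\mathbb E\|Y\|^2\le\frac{nd}{w^2},\qquad\mathbb E\|P_i(Y-Y_i)\|^2\le\frac{(n-1)d}{2w^2}.$$
Since $\mathbb E\langle N_i,Y_i\rangle=0$ and $\mathbb E\langle\bar Z_i,Y-Y_i\rangle=0$, we also have
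$$\mathbb E\langle Z_i,Y\rangle=\frac dw+\mathbb E\langle N_i,P_i(Y-Y_i)\rangle .$$
Combine these with (13) and the two elementary inequalities
$$\frac1a\Big\|\sum_iZ_i\Big\|^2\ge2\sum_i\langle Z_i,Y\rangle-a\|Y\|^2,\qquad\|N_i\|^2+2\langle N_i,V\rangle\ge-\|V\|^2,$$
taking $V=P_i(Y-Y_i)$. This yields
$$J\ge nd\Big(1+\frac2w-\frac{a+(n-1)/2}{w^2}\Big)=nd\Big(1+\frac1w\Big).$$
The error is thus at least $(1-\rho)(1+1/w)/n$, which is (2) at $\nu=\nu_1$.

**2)** Let $z=\sum_iu_i$. By (3) and tracelessness, $S=(nI+\Gamma(z))/2$ has the eigenvalues $(n\pm\|z\|)/2$ with equal multiplicities. Put
$$m=a+\frac n2,\qquad q=m^2-\frac n4,\qquad\zeta=\frac{\|z\|^2-n}4 .$$
Then $\tau((aI+S)^{-1})=m/(q-\zeta)$.

The products $\langle u_i,u_j\rangle$ with $i<j$ are centered and uncorrelated, with variance $1/(t+1)$. Thus $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=n(n-1)/(8(t+1))$. Moreover, $q\ge n(n-1)/4$, and $\|z\|\le n$ gives $q-\zeta\ge a(a+n)\ge am$. Hence
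$$\mathbb E\frac m{q-\zeta}=\frac mq\Big(1+\mathbb E\frac{\zeta^2}{q(q-\zeta)}\Big)\le\frac mq\Big(1+\frac1{2am(t+1)}\Big).$$
Using (4) and $q/m\le m$, we conclude that
$$\nu_{\rm AC}\ge\frac qm-a-\frac1{2a(t+1)}=\nu_1-\frac1{2a(t+1)}.\qquad∎$$

### E. Proof of Theorem 4

**1)** For Haar projections, (F1) shows that the spectral law of $S$ tends to the $n$-fold free convolution of Bernoulli$(p)$.

For Hadamard projections, the masks $(E_i)_i$ have the same joint law as $(WE_iW^\top)_i$. Conditioning on the masks and applying (F3) gives the same limit for the expected spectral law. All spectra lie in $[0,n]$, so (4) converges in both cases to a common limit $\nu>0$.

For large $a$, additivity of $\mathcal R$ gives $\nu=n\mathcal R(-1/(a+\nu))$, where $\mathcal R$ is the Bernoulli transform. Substituting this into the quadratic in (F1) gives (6). The limit is analytic in $a$, so (6) holds for all $a>0$.

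**2)** We construct a better encoder. Let $\ell=\min\{k,d-k\}$ and $s=\min\{p,1-p\}$. To draw a *structured* projection, draw $Q=(I+\Gamma(u))/2$ as in AC, and then a uniform $\ell$-dimensional subspace of its range. Project onto this subspace if $k\le d/2$, and onto its orthogonal complement in $\mathbb R^d$ otherwise. The resulting law is $\mathcal G$-invariant.

*Two structured nodes.* By (3), $Q_1Q_2Q_1=cQ_1$, where $c=(1+\langle u_1,u_2\rangle)/2$ tends to $1/2$ in probability. Thus $Q_2$ maps the range of $Q_1$ into its own range as $\sqrt c$ times an isometry. The squared cosines between the two $\ell$-dimensional subspaces are therefore $c$ times those between two independent uniform subspaces of $\mathbb R^{d/2}$.

By (F2), their limiting generating function is $\tilde\psi(y)=\psi_{2s}(y/2)$, and
$$sy(1+\tilde\psi)^2=\tilde\psi(1+2s\tilde\psi). \tag{14}$$
Both $\psi_s$ and $\tilde\psi$ are positive on $(0,1)$, so (9) and (14) show that they never coincide there. Expanding at zero gives $\psi_s-\tilde\psi=s^3y^2+O(y^3)$. By continuity, $\tilde\psi<\psi_s$ on $(0,1)$.

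The matrix $P_1+P_2$ has the eigenvalues $1\pm\cos\theta_j$ for $j\in[\ell]$, where the $\theta_j$ are these principal angles. Its other $d-2\ell$ eigenvalues equal $0$ if $k\le d/2$, and $2$ otherwise. For $b>0$, the limit of $\tau((bI+P_1+P_2)^{-1})$ is thus
$$C(b,p)+\frac{2s}{1+b}\Big(1+\psi\big((1+b)^{-2}\big)\Big).$$
Here $\psi=\tilde\psi$ for a structured pair, $\psi=\psi_s$ for a Haar pair, and $C(b,p)$ is common to both. Their limiting spectral laws $\tilde\alpha$ and $\alpha$ therefore satisfy $\nu_{\tilde\alpha}>\nu_\alpha>0$.

*All nodes.* Let $g_j$ be the value of $\mathbb E\tau((aI+S)^{-1})$ when $j$ nodes are structured and the others are Haar. Orthogonal invariance gives $g_1=g_0$. By (F1) and Lemma 4, with $\beta$ the limiting law of the sum of $n-2$ Haar projections,
$$\Delta:=\lim(g_0-g_2)>0 .$$

Now let every node independently be structured with probability $\eta$, and Haar otherwise. This law is symmetric, so Theorem 1 applies. Since $0\le g_j\le1/a$, the resulting value $g$ satisfies
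$$\limsup(g-g_0)\le-\binom n2\eta^2(1-\eta)^{n-2}\Delta+\binom n3\frac{\eta^3}a .$$
The right side is negative for a sufficiently small fixed $\eta>0$. By (4), the effective count of this scheme has lower limit strictly above $\nu_2$. ∎
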